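\documentclass[12pt]{amsart}

\usepackage{amsthm}
\usepackage{amsmath, amssymb}
\swapnumbers

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Coro}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}

\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\begin{document}

\title{Thin position for trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An ordering of the vertices of a graph is thin if the sorted list of its cut sizes is lexicographically least. For an unweighted tree, classical algorithms minimize either the largest entry of this list or its sum in polynomial time. We show that finding a thin ordering is nevertheless NP-hard for trees of diameter six, and that deciding whether a thin ordering discovers a given pinch cluster is $\mathrm{P}^{\mathrm{NP}}$-complete. Thin orderings can be found in polynomial time for trees of diameter at most five and for trees of bounded degree.
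\end{abstract}

\maketitle

\section{Introduction}

One way to look for structure in a graph is to arrange its vertices along a line so that few edges pass over each gap. The gaps crossed by especially few edges then suggest places to split the graph. An arrangement has one cut size for every gap, so to compare arrangements one must decide how to combine these numbers.

The two classical choices are the maximum and the sum. The least possible maximum is the \textit{cutwidth}, which is NP-hard to compute~\cite{gavril}, even for trees with weighted edges~\cite{ms}. (See~\cite{jjps} for a recent extension of that construction.) Unweighted trees are much better behaved. Yannakakis~\cite{yann} computes their cutwidth in polynomial time, and the algorithms of Goldberg and Klipker~\cite{gk}, Shiloach~\cite{shiloach} and Chung~\cite{chung84} do the same for the sum.

A third choice comes from thin position for knots and 3-manifolds~\cite{gabai, st}. Johnson~\cite{johnson} sorts the cut sizes into non-increasing order, compares the resulting vectors lexicographically and calls the best orderings \textit{thin}. The local minima of a thin ordering cut off sets that he calls \textit{pinch clusters}. Expecting thin orderings to be hard to find, he bases a clustering algorithm on a local substitute, the \textit{strongly irreducible} orderings. This approach is developed further in~\cite{hj, bhj}. For general graphs the expectation is correct, simply because a thin ordering realizes the cutwidth. But that argument involves only the first entry of the vector, and it says nothing about unweighted trees.

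Here we ask whether a tree can be put in thin position efficiently. The question does not appear to have been considered, and the classical algorithms suggest that the answer should be yes. We show in Theorem~\ref{hardthm} that the problem is NP-hard for unweighted trees of diameter six. The diameter is best possible unless $\mathrm{P} = \mathrm{NP}$, since Theorem~\ref{fivethm} gives a polynomial algorithm up to diameter five. The difficulty extends to the clusters themselves: by Theorem~\ref{clusterthm}, it is $\mathrm{P}^{\mathrm{NP}}$-complete to decide whether a given pinch cluster of a tree is discovered by some thin ordering. (Trees of diameter six also appear in recent hardness results for two different problems, maximum linear arrangement~\cite{maxla} and parallel edge ranking~\cite{ghy}.)

The cutwidth determines how hard the problem can be. We find a thin ordering of a tree with $N$ vertices and cutwidth $k$ in time $6^kN^{O(1)}$, which is polynomial for trees of bounded degree. Under the Exponential Time Hypothesis, the factor $6^k$ cannot be replaced by $2^{o(k)}$.

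Section~\ref{peelsect} translates orderings of a tree into a process that deletes paths. Trees of diameter five are treated in Section~\ref{starsect}. The main construction occupies Section~\ref{hardsect} and is applied to clusters in Section~\ref{clustersect}. The algorithm for general trees is in Section~\ref{effsect}.

\section{Peelings}
\label{peelsect}

Throughout, $T = (V,E)$ is an unweighted tree with $N \geq 2$ vertices. We use the notation of~\cite{johnson}. For $A \subset V$, the boundary $\partial A$ consists of the edges with exactly one endpoint in $A$. An ordering $o$ lists the vertices as $v_1,\dots,v_N$. Its \textit{initial segments} are the sets $A_i = \{v_1,\dots,v_i\}$, and its width at \textit{level} $i$ is $b_i = |\partial A_i|$. The \textit{width} $w(o)$ is the vector $(b_1,\dots,b_{N-1})$ sorted into non-increasing order. Widths are compared lexicographically, and $o$ is \textit{thin} if no ordering has smaller width.

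Two other descriptions of this comparison will be useful. Write $\nu_s(w)$ for the number of entries of $w$ that are at least $s$. Then $w < w'$ if and only if $\nu_s(w) < \nu_s(w')$ at the largest $s$ for which these numbers differ. Also, since there are fewer than $N$ entries, $w < w'$ if and only if the \textit{cost} $\sum_i N^{w_i}$ of $w$ is less than that of $w'$.

\begin{Def}
A \textit{peeling} of $T$ deletes all of its edges in rounds $1,2,\dots$. In each round it deletes the edges of one path, possibly empty, from every component of the remaining forest. We identify the peeling with the function $d$ that labels each edge by the round in which it is deleted. Its \textit{width} $w(d)$ is the list of the $N-1$ labels in non-increasing order.
\end{Def}

For example, suppose $T$ has three legs of length two. We can delete two legs in the first round and the third leg in the second, which gives width $(2,2,1,1,1,1)$. We abbreviate $\nu_s(w(d))$ to $\nu_s(d)$.

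Removing the path between the first and last vertices of an ordering is a classical device, used by Chung for both the sum and the maximum~\cite{chung84, chung85}. The following Lemma records that it controls the entire width vector.

\begin{Lem}
\label{peellem}
Orderings and peelings are related as follows.
\begin{enumerate}
\item For every ordering $o$ there is a peeling $d$ with $w(d) \leq w(o)$ entry by entry, whose first round deletes the path from $v_1$ to $v_N$.
\item From a peeling $d$ one can construct in polynomial time an ordering $o$ with $w(o) \leq w(d)$ entry by entry, such that each edge with label $1$ is the entire boundary of an initial segment.
\end{enumerate}
\end{Lem}

\begin{proof}
Both parts are by induction on the number of vertices. There is nothing to do for a single vertex.

For (1), let $P$ be the path from $v_1$ to $v_N$ and let $\ell$ be its length. Deleting its edges leaves trees $T_0,\dots,T_\ell$, each with an ordering $o_j$ induced by $o$. Every level of $o$ is crossed by an edge of $P$. Thus if $v_i \in T_j$ is not the last vertex of $T_j$, then $b_i$ is at least one more than the width of $o_j$ just after $v_i$. This accounts for each level of each $o_j$ exactly once, and the other $\ell$ levels of $o$ have width at least $1$. Let $d_j$ be the peeling obtained from $o_j$ by induction, and set $d = 1$ on $P$ and $d = d_j + 1$ on $T_j$.

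For (2), we may subtract a constant from the labels so that the first round deletes a non-empty path $u_0,\dots,u_\ell$. Let $T_j$ be the remaining component that contains $u_j$. Then $d-1$ is a peeling of $T_j$, and induction gives an ordering $o_j$. Concatenate $o_0,\dots,o_\ell$. The level between $T_{j-1}$ and $T_j$ is crossed only by $u_{j-1}u_j$. A level within $T_j$ is crossed by the edges that cross it in $o_j$ and by at most one edge of the path.
\end{proof}

So the least width of an ordering equals the least width of a peeling. We call a peeling of this width \textit{thin}. The two constructions turn thin orderings into thin peelings and conversely, and the cutwidth of $T$ is the least number of rounds in a peeling.

\section{Stars}
\label{starsect}

In a tree of small diameter, choosing a peeling amounts to solving a scheduling problem. Up to diameter five this problem is easy.

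\begin{Thm}
\label{fivethm}
A thin ordering of a tree of diameter at most five can be found in polynomial time.
\end{Thm}

The proof uses some terminology that we will also need in the next section.

\begin{Def}
A \textit{frame} for $T$ is a subtree that is within distance two of every vertex. Given a frame, a \textit{star} is the set of edges incident to a vertex at distance exactly one from the frame. One of these edges, the \textit{stem}, attaches the star at a vertex of the frame, and the others end at leaves. The \textit{size} of a star is its number of edges. A path \textit{meets} a star if they share an edge, and a peeling \textit{reaches} a star in the first round that deletes one of its edges.
\end{Def}

The stars partition the edges outside the frame. Until a star is reached, it lies in the same component as the vertex at which it is attached.

\begin{Lem}
\label{starlem}
Paths and peelings satisfy the following.
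\begin{enumerate}
\item A path meets at most two stars. If it meets two stars, attached at $u$ and $u'$, then its frame edges are exactly those between $u$ and $u'$. In particular, it has none if $u = u'$.
\item If a star is reached in round $\tau$, then the $i$th smallest label on it is at least $\tau + \lfloor (i-1)/2 \rfloor$.
\end{enumerate}
\end{Lem}

\begin{proof}
A path with edges both inside and outside a star contains the stem and has an end beyond it. A path has only two ends, which gives (1). The edges of a star share a vertex, so each round deletes at most two of them, which gives (2).
\end{proof}

To \textit{serve} a star in round $\tau$ is to delete its stem and one more of its edges (if it has one) in that round, and then to delete the rest two at a time in the following rounds. The later deletions are always allowed because the rest of the star forms its own component. A served star attains equality in (2). A single path can serve any one or two unreached stars in the same component.

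\begin{proof}[Proof of Theorem~\ref{fivethm}]
A tree of diameter at most five has a frame consisting of one edge $uv$. A peeling determines the round $\tau_0 = d(uv)$ and the round $\tau(\sigma)$ in which each star $\sigma$ is reached. By Lemma~\ref{starlem}, the stars reached in round $t$ satisfy these conditions:
\begin{enumerate}
\item If $t < \tau_0$, there are at most two, and they are attached at the same vertex.
\item If $t = \tau_0$, there is at most one at each of $u$ and $v$.
\item If $t > \tau_0$, there are at most two at each of $u$ and $v$.
\end{enumerate}
Conversely, any schedule satisfying these conditions is realized by a peeling that serves each $\sigma$ in round $\tau(\sigma)$. This is the cheapest peeling with that schedule, and its cost is
$$N^{\tau_0} + \sum_\sigma N^{\tau(\sigma)}\gamma(\sigma), \qquad \gamma(\sigma) = \sum_{i=1}^{|\sigma|} N^{\lfloor (i-1)/2 \rfloor}.$$

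The conditions are preserved if we exchange the rounds of two stars at the same vertex. Since $\gamma$ increases with size, some cheapest schedule takes the stars at $u$ in non-increasing order of size, and likewise at $v$. Fix such orders. The state of a schedule after round $t < N$ is then given by $t$, the numbers of stars taken at $u$ and at $v$, and whether $uv$ has been deleted. There are $O(N^3)$ states with a bounded number of transitions from each, and the cost is a sum over transitions. A shortest path computation finds a thin peeling, and Lemma~\ref{peellem} turns it into a thin ordering.
\end{proof}

\section{Finding thin orderings}
\label{hardsect}

In diameter six, the frame can have many branches. A peeling may cut some of them off, after which they are peeled independently, while the others continue to compete for a single path. We will use this choice to encode a covering problem.

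\begin{Thm}
\label{hardthm}
Given an unweighted tree $T$ of diameter six and a vector $u$, it is NP-complete to decide whether $T$ has an ordering $o$ with $w(o) \leq u$. In particular, finding a thin ordering of a tree is NP-hard.
\end{Thm}

We first describe the trees and prove four Lemmas about them. Let $S_1,\dots,S_n$ be subsets of $[1,m]$ whose union is $[1,m]$, and let $c_a$ be the number of them that contain $a$. For $X \subset [1,n]$, let $x_a$ be the number of $j \in X$ with $a \in S_j$. We call $X$ an \textit{exact cover} if $x_a = 1$ for all $a$. Deciding whether an exact cover exists is NP-complete~\cite{karp}. Define
$$R = n + \sum_{a=1}^m (2c_a+1), \qquad M = m+n, \qquad K = 9R,$$
and note that $M \leq R$.

The frame of $T$ consists of a \textit{root} $r$ joined to $2n$ \textit{hubs} $y_1,z_1,\dots,y_n,z_n$. Each star will have a \textit{stage} $a \in [0,M]$, a \textit{deadline} $t$ and a \textit{type} $p \in \{1,2\}$. These determine its size, which is
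$$2(K-a-t)+p.$$
Thus a star served at its deadline is finished in round $K-a$, when its last $p$ edges are deleted. We call it \textit{light} if $p=1$ and \textit{heavy} if $p=2$. A \textit{pair} consists of two stars at the same vertex with the same stage, deadline and type.

We divide the first $2n+4R$ rounds into consecutive stages and attach the stars as follows.
\begin{enumerate}
\item Stage $0$ has $2n+3R$ rounds, and all of its stars are heavy. For each $j \in [1,n]$ there is one star $g_j$ at $r$ with deadline $2j-1$, and a pair with deadline $2j$ at each of $y_j$ and $z_j$. Each of the remaining $3R$ rounds is the deadline of one pair at $r$.
\item For $1 \leq a \leq m$, stage $a$ has $2c_a+1$ rounds. Allot two of the first $2c_a$ rounds to each $j$ with $a \in S_j$. Each round allotted to $j$ is the deadline of a light pair at $y_j$ and a heavy pair at $z_j$. The last round, which we call the \textit{test}, is the deadline of a light pair at $y_j$ for every $j$ with $a \in S_j$.
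\item For $m < a \leq M$, stage $a$ has one round. It is the deadline of a light pair at $y_j$ and a heavy pair at $z_j$, where $j = M+1-a$.
\end{enumerate}
The stages in (3) will only matter in Section~\ref{clustersect}. Every deadline is at most $6R$ and $K - M \geq 8R$, so the sizes lie between $4R$ and $18R$. There are $O(R)$ stars, so $N = O(R^2)$, and $T$ has diameter six.

The idea is that stage $0$ forces a peeling to cut off exactly one of $y_j, z_j$ for each $j$, and keeping $y_j$ means choosing $S_j$. In stage $a$, the light pairs reward the peeling for choosing sets that contain $a$, while the test punishes it for choosing more than one.

To make this precise, we count large labels. Let $s \geq K-M$. By Lemma~\ref{starlem}, a star that is not reached before its deadline has at least
$$\varphi(s) = \max\{0,\ 2(K-a-s)+p\}$$
labels that are $s$ or more, with equality if it is served at its deadline. A star is \textit{late} if it is reached after its deadline. A late star of stage $a$ has a label that is at least $K-a+1$.

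Given $X \subset [1,n]$, the \textit{kept} hubs are the $y_j$ with $j \in X$ and the $z_j$ with $j \notin X$. The others are \textit{discarded}. For $a \geq 1$, let $\Phi^X_a(s)$ be the sum of $\varphi(s)$ over the stars of stage $a$ at kept hubs. For stage $0$ we set, independently of $X$,
$$\Phi^X_0(s) = (4n+6R)\max\{0, 2(K-s)+2\} + n \max\{0, 2(K-s)\}.$$
This is the count for the stars of stage $0$ when $n$ of them are served one round early and the rest at their deadlines. For every $a$, we have $\Phi^X_a(s) = 0$ when $s > K-a$.

If $1 \leq a \leq m$, the kept hubs carry $6x_a$ light stars and $4(c_a-x_a)$ heavy stars of stage $a$. So the function $\Phi^X_a$ depends on $X$ only through $x_a$, and
\begin{equation}
\label{elementeq}
\Phi^X_a(K-a) = 8c_a - 2x_a.
\end{equation}
If $a > m$ and $j = M+1-a$, then $\Phi^X_a$ depends only on whether $j \in X$, and
\begin{equation}
\label{seteq}
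\Phi^X_a(K-a) = \begin{cases} 2 & \text{if } j \in X, \\ 4 & \text{if } j \notin X. \end{cases}
\end{equation}

\begin{Lem}
\label{coverlem}
For every exact cover $C$ there is a peeling $d_C$ such that $\nu_s(d_C) = \sum_{a=0}^M \Phi^C_a(s)$ for all $s \geq K-M$.
\end{Lem}

\begin{proof}
We begin with the component of $r$. In round $2j-1$, serve $g_j$ together with one star of stage $0$ at the $j$th discarded hub. This cuts that hub off from $r$. In round $2j$, serve the pair of stage $0$ at the $j$th kept hub. Because $C$ is an exact cover, each round $t$ with $2n < t \leq 2n+4R$ is the deadline of exactly one pair attached at $r$ or at a kept hub. Serve that pair in round $t$. Serving a pair deletes no frame edge, so the kept hubs stay joined to $r$. Afterwards, delete the remaining $n$ frame edges one at a time. All frame edges are gone by round $3n+4R < K-M$.

The $j$th discarded hub has its own component from round $2j$ on. Serve its second star of stage $0$ in round $2j$, then serve its other stars one per round. It has at most $2R$ other stars, so all of them are served by round $2n+2R$. Their deadlines exceed $2n+3R$, so they are served more than $R \geq M$ rounds early and are finished before round $K-M$.

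The labels that are at least $K-M$ therefore lie on the stars of stage $0$ and the stars at kept hubs. All of these are served at their deadlines, except for $n$ stars of stage $0$ that are served one round early.
\end{proof}

Next we show that a good peeling has little choice but to behave in this way. Write $P_t$ for the path that a peeling deletes from the component of $r$ in round $t$. If a star is attached at $r$, or at a hub still joined to $r$, then only $P_t$ can reach it in round $t$.

\begin{Lem}
\label{choicelem}
If a peeling $d$ has no label greater than $K$, then there is a set $X = X(d)$ with the following properties.
\begin{enumerate}
\item Round $2j-1$ deletes the edge from $r$ to the $j$th discarded hub.
\item At the end of stage $0$, every kept hub is joined to $r$ and none of its stars of positive stage has been reached.
\item For $s \geq K-M$, the stars of stage $0$ have at least $\Phi^X_0(s)$ labels that are $s$ or more.
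\end{enumerate}
\end{Lem}

\begin{proof}
The hypothesis implies that no star of stage $0$ is late. Assume inductively that when round $2j-1$ begins, exactly one hub of each index less than $j$ has been cut off from $r$, and no other hub has. Assume also that among the stars at $r$ and at the hubs still joined to $r$, only those with deadline less than $2j-1$ have been reached.

The path $P_{2j-1}$ must meet $g_j$. If it contains a frame edge then it also contains the stem of $g_j$. All of these edges are incident to $r$, so it contains at most one frame edge. If it contained neither $ry_j$ nor $rz_j$, then the four stars with deadline $2j$ would remain unreached and in the component of $r$. The path $P_{2j}$ would have to meet all four, contradicting Lemma~\ref{starlem}. So $P_{2j-1}$ cuts off exactly one of $y_j,z_j$. We put $j$ in $X$ if it cuts off $z_j$.

By Lemma~\ref{starlem}, $P_{2j-1}$ meets at most one star other than $g_j$, and such a star is attached at the discarded hub. Hence $P_{2j}$ must meet both stars with deadline $2j$ at the kept hub. It then contains no frame edge and meets no other star, which completes the induction. In the same way, in each of the remaining $3R$ rounds of stage $0$, the path $P_t$ meets the pair with deadline $t$, meets no other star and contains no frame edge. This proves (1) and (2).

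We have also seen that at most $n$ stars of stage $0$ are reached before their deadlines, each by one round. This proves (3).
\end{proof}

For such a peeling, call a stage $a \geq 1$ \textit{orderly} if each of its rounds $t$ is the deadline of exactly one pair at a kept hub, and $P_t$ meets both stars of that pair.

\begin{Lem}
\label{stagelem}
Let $d$ have no label greater than $K$, let $X = X(d)$ and let $1 \leq a \leq M$. If stages $1,\dots,a-1$ are orderly, then
\begin{equation}
\label{lowereq}
\nu_s(d) \geq \sum_{b=0}^{a-1} \Phi^X_b(s) \qquad \text{for all } s > K-a.
\end{equation}
Suppose in addition that equality holds for $s = K-a+1$. Then
\begin{equation}
\label{nexteq}
\nu_{K-a}(d) \geq \sum_{b=0}^{a} \Phi^X_b(K-a),
\end{equation}
and either stage $a$ is orderly, or $a \leq m$ and $x_a = 0$.
\end{Lem}

\begin{proof}
A path that meets both stars of a pair contains no frame edge and meets no other star. So when stage $a$ begins, the kept hubs are still joined to $r$. Their stars of stages $1,\dots,a-1$ have been reached exactly at their deadlines, and their later stars are unreached. Together with Lemma~\ref{choicelem}, this shows that for each $s \geq K-M$, the stars of stages less than $a$ contribute at least $\sum_{b<a}\Phi^X_b(s)$ to $\nu_s(d)$. This gives (\ref{lowereq}).

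If equality holds for $s = K-a+1$, then no star of stage $a$ has a label this large, so none of them is late. Take the rounds of stage $a$ in order. A round $t$ other than a test is the deadline of exactly one pair at a kept hub. The path $P_t$ must meet both of its stars, so it leaves the frame and the other stars alone. If the stage has a test, then $2x_a$ unreached stars in the component of $r$ have the test as their deadline. One path must meet all of them, so $x_a \leq 1$.

Thus the stage is orderly unless it has a test and $x_a = 0$. In either case its stars at kept hubs are reached exactly at their deadlines. They contribute at least $\Phi^X_a(K-a)$ to $\nu_{K-a}(d)$, which gives (\ref{nexteq}).
\end{proof}

We can now define the vector $u$. Let $\Psi_0 = \Phi^X_0$, and for $1 \leq a \leq m$ let $\Psi_a$ be the function $\Phi^X_a$ for any $X$ with $x_a = 1$. Let $u$ be the non-increasing vector with $N-1$ entries such that
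$$\nu_s(u) = \sum_{a=0}^m \Psi_a(s) \qquad \text{for all } s \geq K-m,$$
and whose remaining entries all equal $K-m-1$. This vector exists because each $\Psi_a$ is non-increasing and is bounded, in this range, by the number of edges in the stars of stage $a$. It can be written down without knowing whether there is an exact cover.

\begin{Lem}
\label{targetlem}
If $C$ is an exact cover then $w(d_C) \leq u$. Conversely, if $w(d) \leq u$ then $d$ has no label greater than $K$, the set $X(d)$ is an exact cover and stages $1,\dots,m$ are orderly.
\end{Lem}

\begin{proof}
By Lemma~\ref{coverlem}, $\nu_s(d_C) = \nu_s(u)$ for $s \geq K-m$. For smaller $s$ we have $\nu_s(u) = N-1$, so $w(d_C) \leq u$.

Suppose $w(d) \leq u$. The first entry of $u$ is $K$, so $X = X(d)$ is defined. Let $1 \leq a \leq m$ and assume inductively that stages $1,\dots,a-1$ are orderly. Their tests show that $x_b = 1$ for $1 \leq b < a$, so $\Phi^X_b = \Psi_b$ for all $b < a$. Then (\ref{lowereq}) says that $\nu_s(d) \geq \nu_s(u)$ for all $s > K-a$. Because $w(d) \leq u$, these must all be equalities, and $\nu_{K-a}(d) \leq \nu_{K-a}(u)$.

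Now (\ref{nexteq}) applies and gives $\Phi^X_a(K-a) \leq \Psi_a(K-a)$. By (\ref{elementeq}), this reads
$$8c_a - 2x_a \leq 8c_a - 2.$$
So $x_a \neq 0$. By Lemma~\ref{stagelem} stage $a$ is orderly, and in particular $x_a = 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hardthm}]
The problem is in NP because an ordering is a certificate. The tree $T$ and the vector $u$ can be built from the sets $S_j$ in polynomial time. By Lemmas~\ref{peellem} and~\ref{targetlem}, $T$ has an ordering of width at most $u$ if and only if there is an exact cover.
\end{proof}

\section{Discovering clusters}
\label{clustersect}

For clustering, the positions of the local minima matter more than the width itself. Recall from~\cite{johnson} that $A \subset V$ is a \textit{pinch cluster} if one cannot get from $A$ to a set with smaller boundary, either by adding vertices one at a time or by removing them one at a time, without first passing through a set with larger boundary. An ordering \textit{discovers} $A$ if $A = A_i$ for a local minimum $i$ of the sequence $(b_i)$. Johnson shows that each pinch cluster is discovered by some strongly irreducible ordering. Thin orderings are more selective.

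\begin{Thm}
\label{clusterthm}
Given an unweighted tree and a pinch cluster $A$, it is $\mathrm{P}^{\mathrm{NP}}$-complete to decide whether some thin ordering discovers $A$. This remains true when the tree has diameter six and $|\partial A| = 1$.
\end{Thm}

Here $\mathrm{P}^{\mathrm{NP}}$ is the class of problems that can be solved in polynomial time with an NP oracle. Thus unless $\mathrm{NP} = \mathrm{coNP}$, neither answer has short certificates in general.

The proof needs two Lemmas. The first shows that the last $n$ stages of our tree break the tie between different exact covers. We order the sets $X \subset [1,n]$ by the value of $\sum_{j \in X} 2^j$.

\begin{Lem}
\label{greatestlem}
Suppose that an exact cover exists and let $C$ be the greatest one. Then $X(d) = C$ for every thin peeling $d$ of $T$.
\end{Lem}

\begin{proof}
We have $w(d) \leq w(d_C) \leq u$. By Lemma~\ref{targetlem}, $X = X(d)$ is an exact cover and stages $1,\dots,m$ are orderly. Let $m < a \leq M$ and $j = M+1-a$. Assume inductively that stages $1,\dots,a-1$ are orderly and that $X$ and $C$ agree on all indices greater than $j$. Then $\Phi^X_b = \Phi^C_b$ for $b < a$.

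By (\ref{lowereq}) and Lemma~\ref{coverlem}, $\nu_s(d) \geq \nu_s(d_C)$ for all $s > K-a$. As before, these are equalities and $\nu_{K-a}(d) \leq \nu_{K-a}(d_C)$. Lemma~\ref{stagelem} shows that stage $a$ is orderly and that $\Phi^X_a(K-a) \leq \Phi^C_a(K-a)$. By (\ref{seteq}), if $j \in C$ then $j \in X$. On the other hand, if $j$ were in $X$ but not in $C$, then $X$ would be a greater exact cover than $C$. So the two sets agree at $j$.
\end{proof}

The second Lemma is a standard reduction, which we include because we need its exact form.

\begin{Lem}
\label{satlem}
From a CNF formula with at most three literals per clause and with $L$ variables and clauses in total, one can construct in polynomial time a family of sets with $R = O(L)$ whose exact covers correspond bijectively to the satisfying assignments. For each variable $\xi$ and each $\beta \in \{0,1\}$, the family has a set $S(\xi,\beta)$ that is used exactly when $\xi = \beta$.
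\end{Lem}

\begin{proof}
The elements are the variables, the clauses and the occurrences of literals in clauses. Let $S(\xi,\beta)$ consist of $\xi$ and the occurrences that are made false by setting $\xi = \beta$. For each clause and each non-empty set of occurrences in it, add a set consisting of the clause and those occurrences. An exact cover selects one value for each variable. The set that it selects for a clause must then contain precisely the true occurrences in that clause, and such a set is available if and only if the clause is satisfied. There are $O(L)$ elements and each lies in at most seven sets, so $R = O(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{clusterthm}]
The cost of an ordering is an integer with $O(N \log N)$ bits, so we can find the least cost by binary search with an NP oracle. One more query decides whether an ordering of that cost discovers $A$. Thus the problem is in $\mathrm{P}^{\mathrm{NP}}$.

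Krentel~\cite{krentel} proved that the following problem is $\mathrm{P}^{\mathrm{NP}}$-complete under polynomial time many-one reductions: given a Boolean formula in $\xi_1,\dots,\xi_h$, decide whether its lexicographically greatest satisfying assignment exists and has $\xi_h = 1$. Modifying the formula to accept the zero assignment does not change the answer, so we may assume that it is satisfiable. Convert it to a CNF formula with at most three literals per clause by introducing one variable for each gate. Number the new variables $\xi_{h+1},\xi_{h+2},\dots$. They are determined by the old ones, so again the answer is unchanged.

Apply Lemma~\ref{satlem} and number the sets so that $S_{n+1-i} = S(\xi_i,1)$ for every variable $\xi_i$, and $S_1 = S(\xi_h,0)$. The greatest exact cover $C$ corresponds to the greatest satisfying assignment. So the answer to Krentel's problem is yes if and only if $1 \notin C$.

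Build $T$ as in Section~\ref{hardsect}, and let $A$ be the set of vertices on the same side of the edge $ry_1$ as $y_1$. Both ends of this edge have degree at least three, and every other vertex has all its neighbors on its own side. So adding or removing any one vertex strictly increases the boundary of $A$. It follows that $A$ is a pinch cluster, and that an ordering discovers $A$ if and only if $A$ is one of its initial segments.

Suppose that $A$ is an initial segment of a thin ordering. Then the path from $v_1$ to $v_N$ contains $ry_1$, so Lemma~\ref{peellem} gives a thin peeling $d$ with $d(ry_1) = 1$. By Lemma~\ref{choicelem}, $y_1$ is discarded. By Lemma~\ref{greatestlem}, $1 \notin C$.

Conversely, suppose that $1 \notin C$. By the same two Lemmas, every thin peeling deletes $ry_1$ in the first round. Lemma~\ref{peellem} then gives a thin ordering in which $A$ or its complement is an initial segment. This ordering or its reverse discovers $A$.
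\end{proof}

\section{Efficiency}
\label{effsect}

The trees of Section~\ref{hardsect} have large cutwidth and vertices of large degree. In this section we show that both features are needed. The algorithm summarizes a rooted subtree by what can be seen from its root in each round, much as algorithms for edge ranking do~\cite{lamyue}. For the first entry of the width alone, fixed-parameter algorithms are known for all graphs~\cite{tsb}.

\begin{Thm}
\label{algthm}
A thin ordering of a tree with cutwidth $k$ can be found in time $6^kN^{O(1)}$. If the Exponential Time Hypothesis holds, it cannot be found in time $2^{o(k)}N^{O(1)}$, even for trees of diameter six.
\end{Thm}

\begin{proof}
Consider peelings with labels in $[1,k]$ of a rooted subtree of $T$. The \textit{profile} of such a peeling is a vector $\pi \in \{0,1,2\}^k$ that describes the paths deleted from the component of the root. We set $\pi_t = 0$ if the path in round $t$ is empty, $\pi_t = 1$ if it is non-empty and ends at the root, and $\pi_t = 2$ otherwise. For each profile we will store a peeling that minimizes $\sum_e N^{d(e)}$, if there is any peeling with that profile. The tree $T$ is built from single vertices by $O(N)$ operations of the following two kinds.

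The first operation identifies the roots of two trees. A peeling of the union restricts to peelings of the two parts, with profiles $\pi$ and $\pi'$. Two non-empty paths, one in each part, form a path if and only if both end at the root. So peelings of the parts combine to a peeling of the union exactly when $\pi_t + \pi'_t \leq 2$ for all $t$, and the resulting profile is $\pi+\pi'$. There are $6^k$ such pairs of profiles.

The second operation joins a new root to the old root by an edge. A peeling with profile $\pi$ can be extended by giving this edge the label $s$ exactly when $\pi_s \leq 1$. The new profile is $1$ in position $s$ and $0$ in all later positions. In a position $t < s$, it is $0$ if $\pi_t = 0$ and $2$ otherwise. There are at most $k3^k$ cases.

In both operations the costs add, and compatibility depends only on the profiles. So we can find a cheapest peeling of $T$ with labels in $[1,k]$, or see that there is none, in time $6^kN^{O(1)}$. Try $k = 1,2,\dots$ in turn. The first success occurs at the cutwidth and produces a thin peeling, to which we apply Lemma~\ref{peellem}.

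For the lower bound, we use the theorem of Impagliazzo, Paturi and Zane~\cite{ipz} that under the Exponential Time Hypothesis, 3-SAT with $L$ variables and clauses in total cannot be solved in time $2^{o(L)}$. Given such a formula, apply Lemma~\ref{satlem} and build $T$ as in Section~\ref{hardsect}. Then $N = O(L^2)$. We can peel $T$ by deleting the frame edges one at a time and then serving the stars one at a time. This takes $O(R)$ rounds, so $k = O(L)$. By Lemma~\ref{targetlem}, comparing the width of a thin ordering with $u$ decides whether the formula is satisfiable.
\end{proof}

\begin{Coro}
A thin ordering of a tree with maximum degree $\Delta$ can be found in time $N^{O(\Delta)}$.
\end{Coro}

\begin{proof}
Every tree has a vertex whose removal leaves components with at most half of the vertices. The edges at this vertex can be deleted in $\lceil \Delta/2 \rceil$ rounds. Repeating this in all components at once shows that $k \leq \lceil \Delta/2 \rceil \log_2 N$. Now apply Theorem~\ref{algthm}.
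\end{proof}

Our reduction uses a different value of the width for each element to be covered, so it depends on many of the numbers $\nu_s$ at once. We do not know the complexity of the first step beyond cutwidth, namely minimizing the number of levels of an ordering of a tree at which the cutwidth is attained.

\begin{thebibliography}{99}

\bibitem{bhj}
R.~S. Bowman, D.~R. Heisterkamp, and J.~Johnson, \emph{Thin tree position}, arXiv:1408.4074.

\bibitem{chung84}
F.~R.~K. Chung, \emph{On optimal linear arrangements of trees}, Comput. Math. Appl. \textbf{10} (1984), 43--60.

\bibitem{chung85}
F.~R.~K. Chung, \emph{On the cutwidth and the topological bandwidth of a tree}, SIAM J. Algebraic Discrete Methods \textbf{6} (1985), 268--277.

\bibitem{gabai}
D.~Gabai, \emph{Foliations and the topology of 3-manifolds. III}, J. Differential Geom. \textbf{26} (1987), 479--536.

\bibitem{gavril}
F.~Gavril, \emph{Some NP-complete problems on graphs}, Proc. 11th Conference on Information Sciences and Systems, 1977, pp.~91--95.

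\bibitem{ghy}
J.~Giliberti, M.~Hajiaghayi, and C.~Yun, \emph{Parallel edge ranking of trees}, arXiv:2610.12438.

\bibitem{gk}
M.~K. Goldberg and I.~A. Klipker, \emph{Minimal placing of trees on a line} (in Russian), technical report, Physico-Technical Institute of Low Temperatures, Academy of Sciences of the Ukrainian SSR, 1976.

\bibitem{hj}
D.~R. Heisterkamp and J.~Johnson, \emph{Pinch ratio clustering from a topologically intrinsic lexicographic ordering}, Proc. SIAM International Conference on Data Mining, 2013, pp.~560--568.

\bibitem{ipz}
R.~Impagliazzo, R.~Paturi, and F.~Zane, \emph{Which problems have strongly exponential complexity?}, J. Comput. System Sci. \textbf{63} (2001), 512--530.

\bibitem{jjps}
K.~Jacobsen, K.~Jansen, L.~Pirotton, and B.~Schumacher, \emph{New insights into the parameterized complexity of cutwidth}, arXiv:2611.34501.

\bibitem{johnson}
J.~Johnson, \emph{Topological graph clustering with thin position}, Geom. Dedicata \textbf{169} (2014), 165--173.

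\bibitem{karp}
R.~M. Karp, \emph{Reducibility among combinatorial problems}, Complexity of Computer Computations, Plenum, New York, 1972, pp.~85--103.

\bibitem{krentel}
M.~W. Krentel, \emph{The complexity of optimization problems}, J. Comput. System Sci. \textbf{36} (1988), 490--509.

\bibitem{lamyue}
T.~W. Lam and F.~L. Yue, \emph{Optimal edge ranking of trees in linear time}, Algorithmica \textbf{30} (2001), 12--33.

\bibitem{maxla}
\emph{Maximum linear arrangement is NP-complete on trees of diameter six}, preprint, arXiv:2612.51032.

\bibitem{ms}
B.~Monien and I.~H. Sudborough, \emph{Min cut is NP-complete for edge weighted trees}, Theoret. Comput. Sci. \textbf{58} (1988), 209--229.

\bibitem{st}
M.~Scharlemann and A.~Thompson, \emph{Thin position for 3-manifolds}, Geometric topology (Haifa, 1992), Contemp. Math., vol. 164, Amer. Math. Soc., Providence, RI, 1994, pp.~231--238.

\bibitem{shiloach}
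Y.~Shiloach, \emph{A minimum linear arrangement algorithm for undirected trees}, SIAM J. Comput. \textbf{8} (1979), 15--32.

\bibitem{tsb}
D.~M. Thilikos, M.~Serna, and H.~L. Bodlaender, \emph{Cutwidth I: A linear time fixed parameter algorithm}, J. Algorithms \textbf{56} (2005), 1--24.

\bibitem{yann}
M.~Yannakakis, \emph{A polynomial algorithm for the min-cut linear arrangement of trees}, J. ACM \textbf{32} (1985), 950--988.

\end{thebibliography}

\end{document}
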